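# Minimax Detection Exponents for Specification Tests of Continuous Treatment Effect Models over a Range of Anisotropic Hölder Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a misspecification of a parametric dose-response model can be detected when confounding is nonparametric. The model is defined by a general, possibly discontinuous, residual function. Misspecification is measured by the population Cramér–von Mises or Kolmogorov–Smirnov criterion. The joint density of the treatment and covariates is unknown, is bounded away from zero on a cube, and has Hölder index $\alpha_j>0$ in coordinate $j$. The regression of the residual has index $\beta_j>0$. We give an explicit exponent $\rho(\alpha,\beta)$. For smooth, identified average and quantile models, and for all indices, no uniformly valid test has nontrivial worst-case power at distance $o(N^{-\rho})$. A test that uses the indices is uniformly consistent at distance $N^{-\rho+\varepsilon}$ if $\sum_j1/\alpha_j\le16$. The same holds under a bound on the spread of the ratios $\beta_j/\alpha_j$, which reads $\beta\le\alpha+1$ in the isotropic case. Within these ranges, the exponent can be much larger than the effective smoothness of the two functions suggests. It can also be smaller than the classical exponent for doubly robust functionals, and it passes through infinitely many regimes as the density becomes rough.

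## 1 Introduction

Doses, prices and amounts of advertising vary continuously. Their causal effects are commonly summarized by a parametric model for the mean or a quantile of the potential outcome (Robins et al., 2000). Under unconfoundedness, such a model can be fitted by weighting, with no parametric assumption on how the covariates act (Ai et al., 2021). The conclusions still depend on the chosen functional form, so that form should be tested.

Huang, Linton and Zhang (2021) constructed such tests for a general residual function. They combined estimated stabilized weights with the integrated moment statistics of Bierens and Ploberger (1997) and Stute (1997). Their tests detect local alternatives of order $N^{-1/2}$ when the nuisance functions are smooth enough. This leaves open what any test can achieve with a given amount of smoothness. Two features of the problem matter here. The dose and the covariates are variables of different kinds, so smoothness may differ between coordinates. Also, the weights are built from the reciprocal of the unknown design density, so rough weights mean a rough design.

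The closest results concern doubly robust functionals of two isotropic functions on $[0,1]^d$, with indices $\alpha$ and $\beta$. Robins et al. (2009) showed that the exponent of the estimation rate is at most $2(\alpha+\beta)/\{2(\alpha+\beta)+d\}$. Robins et al. (2008, 2017) attained this bound, when it is below $1/2$, by higher-order influence functions and under an additional smoothness condition on the design. Liu et al. (2017) removed that condition in the root-$N$ regime. Zhang, Liu and Zhang (2026) extended higher-order estimators to general treatment models.

Bonvini and Kennedy (2022) gave upper bounds for a dose-response curve at a point, allowing different smoothness in the dose and the covariates. Holzmann and Meister (2024) studied root-$N$ estimation of inverse density weighted expectations. The effect of a rough design has recently been examined for variance estimation (Aronow and Lopatto, 2026) and for conditional treatment effects (Hou and Li, 2026). We know of no matching bounds below the root-$N$ rate for the present problem.

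We assume that the density of the treatment and $r$ covariates is bounded away from zero and has coordinatewise Hölder indices $\alpha_0,\dots,\alpha_r>0$. The regression of the residual has indices $\beta_0,\dots,\beta_r>0$. Define

$$V(a,b)=\sum_{j=0}^r\min\Big(\frac a{\alpha_j},\frac b{\beta_j}\Big),\qquad v_k=\max_{\substack{a,b\ge0\\ ka+b=1}}\big\{(k-1)V(a,a+b)+V(a,b)\big\}$$

for $k\ge1$. Put $v_0=0$ and

$$\rho=\min_{k\ge0}\frac{k+1}{2+v_k}.\tag{1.1}$$

For smooth, identified average and quantile models, we prove that no test has a detection rate faster than $N^{-\rho}$. Under either of two conditions on the indices, (A) and (B) below, we construct a test with rate $N^{-\rho+\varepsilon}$ for a general residual function. Condition (A) holds for every $\beta$ when $\sum_j1/\alpha_j\le16$, for example when the density is Lipschitz and there are at most fifteen covariates. Condition (B) allows arbitrarily rough densities but restricts the ratios $\beta_j/\alpha_j$. When both fail, we obtain upper and lower bounds that need not agree.

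The answer differs from the classical one in both directions. Section 4.3 gives an anisotropic example with $\rho=4/9$, where the classical formula applied to the effective smoothness indices gives $8/33$. It also gives isotropic examples in which the classical exponent is unattainable.

Several ingredients have earlier sources. Multilinear estimators with truncated resolutions go back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Our resolutions form sets of hyperbolic cross type (Dũng et al., 2016). Lemma 2 is a commutator estimate of the kind used by Constantin et al. (1994) and Gubinelli et al. (2015). The lower bound combines the mixtures of Robins et al. (2009) with moment matching, as in Lepski et al. (1999). The new steps are a rule that stops the multilinear expansion early, and a two-scale prior that matches this rule while satisfying the null model exactly at every dose.

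Section 2 sets up the problem, Section 3 constructs the test, and Section 4 states the results. The proofs are in the Appendix.

## 2 Basic framework

We observe $N$ independent copies of $(Y,T,X)$, where $Z=(T,X)\in[0,1]^{r+1}$, $r\ge1$, and $Y=Y^*(T)$ for potential outcomes $Y^*(t)$. Coordinate $0$ of $Z$ is the treatment. Given a residual function $m$, a model $g$ and a compact set $\Theta\subset\mathbb R^p$, the null hypothesis is

$$H_0:\ \text{for some }\theta\in\Theta,\quad \mathbb E\,m\{Y^*(t);g(t;\theta)\}=0\ \text{ for almost every }t.$$

Two choices are of particular interest.

- (Average) $m(y;g)=y-g$.
- (Quantile) $m(y;g)=\tau-\mathbf 1(y<g)$, with $\tau\in(0,1)$.

**Assumption 1.** $Y^*(t)\perp T\mid X$ for every $t$.

Let $f$ be the density of $Z$ and let $w(t,x)=f_T(t)f_X(x)$. The stabilized weights are $\pi_0=w/f$. Write $\xi_\theta=m\{Y;g(T;\theta)\}$ and $\mu_\theta(z)=\mathbb E(\xi_\theta\mid Z=z)$. For a bounded function $h$ of the dose, put

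$$J(\theta,h)=\mathbb E\{\pi_0(Z)\xi_\theta h(T)\}=\int hw\mu_\theta .$$

Under Assumption 1, $H_0$ says that for some $\theta$, $J(\theta,h)=0$ for all $h$ (Huang et al., 2021, Section 2). We work with this observable form throughout.

Write $\|F\|_\alpha\le C$ if, for each $j$ and all values of the other coordinates, the map $z_j\mapsto F(z)$ has the following two properties. Its derivatives of orders $0,\dots,\lceil\alpha_j\rceil-1$ are bounded by $C$. The last of them is Hölder continuous of order $\alpha_j-\lceil\alpha_j\rceil+1$ with constant $C$. No mixed derivatives are required.

**Assumption 2.** $f\ge1/C_0$ and $\|f\|_\alpha\le C_0$, where $\alpha\in(0,\infty)^{r+1}$.

**Assumption 3.** For some $\beta\in(0,\infty)^{r+1}$ and all $\theta,\theta'\in\Theta$,

$$\|\mu_\theta\|_\beta\le C_0,\qquad \mathbb E(\xi_\theta^2\mid Z)\le C_0,\qquad \|\mu_\theta-\mu_{\theta'}\|_\infty\le C_0\|\theta-\theta'\|.$$

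**Assumption 4.** The functions $h_u=\mathscr H(\cdot,u)$, $u\in[0,1]$, satisfy $|h_u|\le C_0$ and $\int|h_u-h_{u'}|\le C_0|u-u'|$. If $F$ is bounded and $\int Fh_u=0$ for all $u$, then $F=0$ almost everywhere.

Assumption 3 imposes continuity only on the conditional mean of the residual, so it allows quantiles. Assumption 4 holds, for example, for $\mathscr H(t,u)=\mathbf 1(t\le u)$ and for $\mathscr H(t,u)=\cos(tu)+\sin(tu)$.

For fixed $\alpha,\beta,C_0$, let $\mathcal P$ be the set of laws satisfying Assumptions 2 and 3, and let $\mathcal P_0\subset\mathcal P$ consist of those satisfying $H_0$. Misspecification is measured by

$$CM(P)=\min_\theta\Big\{\int J(\theta,h_u)^2\,dF_T(u)\Big\}^{1/2}\quad\text{or}\quad KS(P)=\min_\theta\sup_u|J(\theta,h_u)|.$$

Both vanish exactly on $\mathcal P_0$, and $CM\le KS$.

To state the conditions on the indices, put

$$\bar\alpha=\Big(\sum_j1/\alpha_j\Big)^{-1},\qquad \bar\beta=\Big(\sum_j1/\beta_j\Big)^{-1},\qquad \kappa=1/v_1 .$$

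The first two are the usual effective smoothness indices. Since $v_k\le1/\bar\alpha$, the minimum in (1.1) is attained. The upper bound uses one of the following conditions.

**(A)** $\ 2\bar\alpha\ge\kappa(1-2\kappa)$.

**(B)** $\ \max_j\beta_j/\alpha_j\le1+\min_j(\beta_j\wedge1)/\alpha_j$.

*Remark 1.* Condition (A) holds if $\bar\alpha\ge1/16$ or if $\kappa\ge1/2$. Condition (B) holds if $\beta_j\le\alpha_j$ for all $j$. In the isotropic case, (B) is equivalent to $\beta\le\alpha+1$.

## 3 Test statistic

We expand $\int hw\mu_\theta$ into terms that can be estimated without bias. Fix $\varepsilon\in(0,1)$ and set

$$l_*=\Big\lfloor\frac{\varepsilon\log_2N}{2r+4}\Big\rfloor,\quad a_0=\big\lfloor l_*\min_j(\alpha_j\wedge1)\big\rfloor,\quad\Lambda=\log_2N-(r+1)l_*,\quad L=\lfloor\rho\Lambda\rfloor .$$

We call the dyadic cubes of side $2^{-l_*}$ *base cubes*. Throughout, $N$ is sufficiently large.

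**Projections.** Let $E_{j,l}$ act on coordinate $j$ as the orthogonal projection, for Lebesgue measure, onto piecewise polynomials on the dyadic intervals of length $2^{-l}$. The degree is at most $\lceil\alpha_j\rceil+\lceil\beta_j\rceil$. For a vector $\mathbf l$, put $E_{\mathbf l}=\prod_jE_{j,l_j}$ and $|\mathbf l|=\sum_jl_j$. For integers $a\ge a_0$ and $b\ge0$, one of which may be infinite, define

$$l_j(a,b)=\max\big\{l_*,\lfloor\min(a/\alpha_j,b/\beta_j)\rfloor\big\},\qquad R_{a,b}=E_{\mathbf l(a,b)}.$$

Put $R_{a,b}=0$ if $a<a_0$ or $b<0$, and let

$$S_b=R_{\infty,b},\qquad D_a=R_{a,\infty}-R_{a-1,\infty},\qquad\Delta_{a,b}=R_{a,b}-R_{a-1,b}-R_{a,b-1}+R_{a-1,b-1}.$$

Thus $S_b$ approximates the regression to accuracy $2^{-b}$, and $D_a$ extracts the part of the density of size $2^{-a}$.

**Expansions.** Let $\hat f$ be a histogram on the base cubes, truncated to $[1/C_0,C_0]$. Fix $\theta$, write $\mu=\mu_\theta$, and put

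$$\omega=f/\hat f,\qquad\delta=\omega-1,\qquad q=\mu\omega .$$

Both expansions iterate the identity $\mu=q-\mu\delta$. They use integer sequences $a_1,\dots,a_k\ge a_0$ for which

$$b_i:=L-a_1-\dots-a_i\ge0,\qquad i\le k .$$

*Scheme A* is used under (A). For each such sequence, let

$$M_0=h,\qquad M_1=S_{b_1}(M_0\cdot D_{a_1}w),\qquad M_i=S_{b_i}(M_{i-1}\cdot D_{a_i}\delta)\quad(i\ge2).$$

The sequence contributes the term $(-1)^{k-1}\int M_kq$.

*Scheme B* is used under (B). Its terms are indexed by the nodes $(a_1;a_2,c_2;\dots;a_k,c_k)$ of a forest whose roots are the integers $a_1\in[a_0,L]$. To a node we attach

$$M=h\cdot D_{a_1}w\cdot\prod_{i=2}^k\Delta_{a_i,c_i}\delta .$$

- The node is *closed* if $c_i>b_k+a_i$ for some $i\ge2$. It then has no children. Its term is $(-1)^{k-1}\int M$, with $\delta$ replaced by $q$ in the first such factor.
- Otherwise the node is *open*. Its term is $(-1)^{k-1}\int M\,S_{b_k}q$. Its children are obtained by appending each pair $(a,c)$ with $a_0\le a\le b_k$ and $0\le c\le b_k$.

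**Estimation.** Split the sample into $\lceil\log^2N\rceil$ groups. Split each group into $\lceil\log_2N/a_0\rceil+2$ folds of a common even size $n$, as large as possible. The number of folds per group is bounded, so $n=N^{1-o(1)}$. One fold gives $\hat f$. Each of the others gives the linear functionals

$$\hat w(\varphi)=\frac2n\sum_{i\le n/2}\varphi(T_{2i-1},X_{2i}),\qquad\hat\delta(\varphi)=\frac1n\sum_i\frac{\varphi(Z_i)}{\hat f(Z_i)}-\int\varphi,\qquad\hat q(\varphi)=\frac1n\sum_i\frac{\xi_{\theta,i}\,\varphi(Z_i)}{\hat f(Z_i)} .$$

Given $\hat f$, these are unbiased for $\int w\varphi$, $\int\delta\varphi$ and $\int q\varphi$. A finite-rank operator acts on them through its kernel. For example, $D_a\hat\delta(z)=\hat\delta\{D_a(z,\cdot)\}$.

In each term, replace the occurrences of $w,\delta,q$ by their estimates from distinct folds. Add the terms, and let $\hat J(\theta,h)$ be the median of the sums over the groups. Let $\Theta_N$ and $\mathcal U_N$ be $1/N$-nets of $\Theta$ and $[0,1]$, of polynomial cardinality. The test is

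$$\hat\phi_N=\mathbf 1\Big\{\min_{\theta\in\Theta_N}\max_{u\in\mathcal U_N}|\hat J(\theta,h_u)|>2N^{-\rho+\varepsilon/2}\Big\}.\tag{3.1}$$

*Remark 2.* Within a group, the estimate is a weighted sum of residuals. The weights depend on $h$, the treatments and the covariates, but not on $Y$ or $\theta$. This is why a discontinuous residual causes no difficulty. The construction requires $\alpha$, $\beta$ and $C_0$ to be known, and we make no claim about its finite-sample performance.

## 4 Large sample properties

### 4.1 Size and power

**Theorem 1.** *Suppose that Assumptions 1–4 hold, together with (A) or (B). Then:*

*(i) there is $c>0$ such that, for large $N$, all $P\in\mathcal P$, all $\theta\in\Theta$ and all $|h|\le C_0$,*

$$P\big\{|\hat J(\theta,h)-J(\theta,h)|>N^{-\rho+\varepsilon/2}\big\}\le e^{-c\log^2N};$$

*(ii) $\sup_{P\in\mathcal P_0}\mathbb E_P\hat\phi_N\to0$;*

*(iii) $\inf\{\mathbb E_P\hat\phi_N:P\in\mathcal P,\ KS(P)\ge N^{-\rho+\varepsilon}\}\to1$.*

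The proof is in Appendices A and B. The theorem does not require $\theta$ to be identified.

### 4.2 Optimality

The lower bound needs a model that is regular at one point.

**Assumption 5.** The residual is the average or the quantile residual, and $g$ is infinitely differentiable on $[0,1]\times\mathbb R^p$. For some $\theta^\circ\in\Theta$, the components of $\nabla_\theta g(\cdot;\theta^\circ)$ are linearly independent, and $g(\cdot;\theta)\ne g(\cdot;\theta^\circ)$ for every other $\theta\in\Theta$.

**Theorem 2.** *Let $\alpha,\beta\in(0,\infty)^{r+1}$ be arbitrary. Suppose that Assumptions 4 and 5 hold and that $C_0$ is sufficiently large. If $d_N=o(N^{-\rho})$, then every sequence of tests $\phi_N$ satisfies*

$$\inf\{\mathbb E_P\phi_N:P\in\mathcal P,\ CM(P)\ge d_N\}\le\sup_{P\in\mathcal P_0}\mathbb E_P\phi_N+o(1).$$

*This remains true if $T$ and $X$ are known to have uniform marginal distributions.*

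The proof is in Appendix C. Under the assumptions of both theorems, $\rho$ is therefore the minimax detection exponent for both $CM$ and $KS$.

The proof also explains (1.1). The cube can be cut into about $N^{V(a,b)}$ boxes, on each of which the density can be perturbed by $N^{-a}$ and the regression by $N^{-b}$. Perturbations of these sizes can move the dose-response curve by $N^{-(ka+b)}$. They can be arranged so that the move is visible only when $k$ observations share one of $N^{V(a,a+b)}$ small boxes and a further observation lies in the larger box around it.

*Remark 3.* Whether $\rho$ is attainable when both (A) and (B) fail remains open. For all indices, the proof shows that Scheme A satisfies Theorem 1 with $\rho$ replaced throughout by

$$\rho^-=\min_{k\ge0}\frac{k+1}{2+v_k^+},\qquad v_k^+=\max_{a_i\ge0,\ \sum a_i\le1}\ \sum_{i=1}^kV(a_i,\,1-a_1-\dots-a_i).$$

### 4.3 Special cases

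In this subsection, Assumptions 1–5 hold and $C_0$ is sufficiently large.

**Corollary 3.** *If $\sum_j1/\alpha_j\le16$, or more generally if (A) holds, the minimax detection exponent is*

$$\min\Big(\frac12,\frac{2\kappa}{2\kappa+1}\Big),\qquad\text{where}\quad\frac1\kappa=\max_{0\le a\le1}\sum_j\min\Big(\frac a{\alpha_j},\frac{1-a}{\beta_j}\Big).$$

This follows from the two theorems and Lemma 5(i). Since $V(a,b)\le\min(a/\bar\alpha,b/\bar\beta)$, we have $\kappa\ge\bar\alpha+\bar\beta$, with equality exactly when $\alpha$ and $\beta$ are proportional. The separate estimation rates of the two nuisance functions therefore do not determine the difficulty of the test.

For example, take $r=1$, $\alpha=(0.4,0.1)$ and $\beta=(0.1,0.4)$. Then $\bar\alpha=\bar\beta=0.08$ and $\kappa=0.4$, so the exponent is $4/9$. Exchanging the entries of $\beta$ leaves $\bar\alpha$ and $\bar\beta$ unchanged but lowers the exponent to $8/33$.

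**Corollary 4.** *Let $\alpha_j=\alpha$ and $\beta_j=\beta\le\alpha+1$ for all $j$, and put $d=r+1$. The minimax detection exponent is (1.1) with*

$$v_k=d\max\Big\{\frac k{\beta+k\alpha},\ \frac{k-\alpha/\beta}{\beta+(k-1)\alpha}\Big\},\qquad k\ge1 .$$

Indeed, the objective defining $v_k$ is piecewise linear. Its breakpoints are $b/a=\beta/\alpha$ and, if $\beta>\alpha$, $b/a=\beta/\alpha-1$. These give the two displayed values, and the endpoints give no more. If $\beta\le\alpha$, the second value does not exceed the first.

The term $k=1$ is the exponent of Robins et al. (2009). For $d=10$, $\alpha=0.1$ and $\beta=1$ it equals $11/61\approx0.180$. The minimum is instead attained at $k=3$ and equals $24/157\approx0.153$.

Now fix $\beta\le1$ with $\beta<d/2$ and let $\alpha\downarrow0$. The $k$th term tends to $(k+1)/(2+kd/\beta)$, which is strictly decreasing in $k$. The minimizing $k$ therefore tends to infinity.

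## Appendix A. Bias

Constants may depend on $\alpha,\beta,C_0,\varepsilon$, but not on $N,P,\theta,h$. For functions, $O(\cdot)$ refers to the supremum norm.

The oscillation of $f$ on a base cube is $O(2^{-a_0})$. By Chebyshev's inequality and a union bound, the untruncated histogram is within $2^{-l_*}$ of its mean on all base cubes, except with probability $O(2^{(2r+4)l_*}/n)=o(1)$. Until the final step of Appendix B, we condition on such a histogram. Then $\delta=O(2^{-a_0})$, and $\omega$ and $\delta$ have bounded $\alpha$-norm on each base cube. The function $w$ also has bounded $\alpha$-norm.

**Lemma 1.** *For $a\ge a_0$ and $b\ge0$:*

*(i) $\mu-S_b\mu=O(2^{-b})$, and $F-R_{a,\infty}F=O(2^{-a})$ for $F=w,\delta$;*

*(ii) $(R_{a,b}-R_{a-1,b})\delta=O(2^{-a})$, also for $b=\infty$, and $D_aw=O(2^{a_0-a})$.*

*Proof.* The operators $E_{j,l}$ commute and are uniformly bounded in the supremum norm. Suppose $F$ has index $s$ in coordinate $j$ on each base cube. Taylor's theorem gives $F-E_{j,l}F=O(2^{-sl})$ for $l\ge l_*$. Telescoping over the coordinates proves (i).

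For $a=a_0$, part (ii) follows from $\delta=O(2^{-a_0})$ and $w=O(1)$. For $a>a_0$, any coordinate with $l_j(a,b)\ne l_j(a-1,b)$ has both levels at least $(a-1)/\alpha_j-1$. Telescope over these coordinates. ∎

**Lemma 2.** *Under (B), for $a\ge a_0$, $c\ge1$ and $b\ge0$,*

$$\Delta_{a,c}q=\mu\,\Delta_{a,c}\delta+O(2^{-c}),\qquad\mu=S_bq-\mu\,S_b\delta+O(2^{-b}).\tag{A.1}$$

*Proof.* Put $\lambda=\max_j\beta_j/\alpha_j$ and $\lambda'=\min_j(\beta_j\wedge1)/\alpha_j$. Condition (B) says that $\lambda\le1+\lambda'$. In particular, $\beta_j\le\alpha_j+1$ for every $j$.

We first show that, for $l\ge l_*$,

$$E_{j,l}q-\mu E_{j,l}\omega=O(2^{-\beta_jl}).\tag{A.2}$$

At a point $z$, the left side equals $E_{j,l}[\{\mu-\mu(z)\}\omega](z)$. The bound is immediate if $\beta_j\le1$. If $\beta_j>1$, replace first $\omega$ and then $\mu$ by their Taylor polynomials at $z$ in coordinate $j$. The errors are $O(2^{-(1+\alpha_j)l})$ and $O(2^{-\beta_jl})$. The resulting polynomial is reproduced by $E_{j,l}$ and vanishes at $z$. This proves (A.2).

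Now let $H=R_{a,c}-R_{a,c-1}$, where $a_0\le a\le\infty$, and put $s=(c-1)/\lambda$. By telescoping, $H$ is a sum of operators $GH_j$, one for each coordinate $j$ whose level changes. Here $H_j=E_{j,l}-E_{j,l'}$, and $G$ is a product of projections in the other coordinates.

A change in coordinate $j$ forces $(c-1)/\beta_j<a/\alpha_j$. Hence $a>s$ and $l,l'\ge(c-1)/\beta_j-1$. Since also $(c-1)/\beta_i\ge s/\alpha_i$, every level that occurs in any coordinate $i$ is at least $s/\alpha_i-1$. Therefore

$$H_jq=\mu H_j\omega+O(2^{-c}),\qquad H_j\omega=O(2^{-s}),$$

and $\mu$ oscillates by $O(2^{-\lambda's})$ on each box over which $G$ integrates. It follows that

$$GH_jq=\mu\,GH_j\omega+O\big(2^{-c}+2^{-(1+\lambda')s}\big)=\mu\,GH_j\omega+O(2^{-c}).$$

Since $H$ annihilates constants, $Hq=\mu H\delta+O(2^{-c})$. Taking a difference in $a$ gives the first part of (A.1). Taking $a=\infty$ and summing over $c>b$ gives $q-S_bq=\mu(\delta-S_b\delta)+O(2^{-b})$, which is the second part. ∎

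**Lemma 3.** *The terms of Scheme A sum to $J(\theta,h)+O(N^{-\rho+\varepsilon/3+o(1)})$. Under (B), so do those of Scheme B.*

*Proof.* Put $e=2^{a_0-L}$, so that $e=O(N^{-\rho+\varepsilon/3})$. Sequences have length at most $L/a_0=O(1)$. Each scheme therefore has $(\log N)^{O(1)}$ terms. By Lemma 1, the functions $M_k$ and $M$ are $O(e2^{b_k})$, and

$$J(\theta,h)=\sum_{a_0\le a\le L}\int h\,(D_aw)\,\mu+O(e).$$

In Scheme A, the summand with $a=a_1$ equals $\int M_1\mu+O(e)$. This uses Lemma 1(i) and the self-adjointness of $S_{b_1}$. Moreover,

$$\delta=\sum_{a_0\le a\le b_k}D_a\delta+O(2^{-b_k}),$$

even when the sum is empty. Substituting $\mu=q-\mu\delta$ and using self-adjointness again gives

$$\int M_k\mu=\int M_kq-\sum_{a_{k+1}}\int M_{k+1}\mu+O(Le).$$

Iteration proves the first claim.

In Scheme B, Lemma 1(ii) gives

$$S_b\delta=\sum_{a_0\le a\le b}\ \sum_{0\le c\le b}\Delta_{a,c}\delta+O(2^{-b}).$$

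At an open node, the second part of (A.1) therefore yields

$$\int M\mu=\int M\,S_{b_k}q-\sum_{\text{children}}\int M_{\rm child}\,\mu+O(e).$$

At a closed node, apply the first part of (A.1) to the replaced factor $i$. The integral in the node's term differs from $\int M\mu$ by $O(e2^{b_k+a_i-c_i})=O(e)$. Summing over the forest with alternating signs proves the second claim. ∎

## Appendix B. Variance and proof of Theorem 1

Each of $\hat w(\varphi),\hat\delta(\varphi),\hat q(\varphi)$ has variance at most $C\|\varphi\|_2^2/n$. Apply $D_a$, $S_b$ or $\Delta_{a,b}$ to one of these estimates and subtract the mean. The result is a centred random element $\zeta$ of the range of $E_{\mathbf l}$, where $\mathbf l$ is $\mathbf l(a,\infty)$, $\mathbf l(\infty,b)$ or $\mathbf l(a,b)$, respectively. Its covariance operator is at most $C/n$ times the identity. We call such a $\zeta$ a *noise of level* $\mathbf l$. It is also a noise of any larger level. Note that

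$$2^{|\mathbf l(a,b)|}/n\le N^{o(1)}2^{V(a,b)-\Lambda}.\tag{B.1}$$

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_k$ be independent noises of levels $\mathbf l_1,\dots,\mathbf l_k$, with $k$ bounded. For nonrandom $M\in L^2$ and any level $\mathbf l$,*

$$\mathbb E\Big(\int M\prod_i\zeta_i\Big)^2\le Cn^{-k}2^{\sum_i|\mathbf l_i|-|\vee_i\mathbf l_i|}\|M\|_2^2,$$

$$\mathbb E\|E_{\mathbf l}(M\zeta_1)\|_2^2\le Cn^{-1}2^{|\mathbf l\wedge\mathbf l_1|}\|M\|_2^2 .$$

*Proof.* Expand each $\zeta_i$ in an orthonormal basis $(e_{i,s})_s$ of the range of $E_{\mathbf l_i}$. The tensor product of the coefficient vectors has covariance at most $(C/n)^k$ times the identity. The first expectation is therefore at most $(C/n)^k$ times

$$\sum_{s_1,\dots,s_k}\Big(\int M\prod_ie_{i,s_i}\Big)^2=\iint M(z)M(z')\prod_iE_{\mathbf l_i}(z,z')\,dz\,dz'.$$

The product of kernels is $O(2^{\sum|\mathbf l_i|})$. It vanishes unless $z$ and $z'$ share a dyadic box of volume $2^{-|\vee\mathbf l_i|}$. The Cauchy–Schwarz inequality on each box gives the first bound.

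By Parseval's identity, the second expectation is at most $C/n$ times the same sum for the two levels $\mathbf l,\mathbf l_1$. Finally, $|\mathbf l|+|\mathbf l_1|-|\mathbf l\vee\mathbf l_1|=|\mathbf l\wedge\mathbf l_1|$. ∎

**Variance in Scheme A.** Let $\hat M_i$ be the estimate of $M_i$. Split its newest factor into a bounded mean and a noise. Lemma 4 and (B.1) give

$$\mathbb E\|\hat M_i\|_2^2\le N^{o(1)}\big(1+2^{V(a_i,b_i)-\Lambda}\big)\,\mathbb E\|\hat M_{i-1}\|_2^2 .$$

Decompose the centred statistic $\hat q(\hat M_k)$ into martingale differences by revealing the folds in order. For $i\le k$, the $i$th difference is $\int\hat M_{i-1}\zeta_iG_i$. Here $G_i$ is nonrandom and bounded, because it is obtained from $q$ by projections and bounded multipliers. This difference has second moment at most $C\,\mathbb E\|\hat M_{i-1}\|_2^2/n$. The last difference has second moment at most $C\,\mathbb E\|\hat M_k\|_2^2/n$. Each term therefore has variance at most

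$$N^{-1+o(1)}\,2^{\sum_i\{V(a_i,b_i)-\Lambda\}_+}.\tag{B.2}$$

**Variance in Scheme B.** Take an open node, and put $b=b_k$ and $c=b+\max_ia_i$. Then $c_i\le c$ for all $i$. Its estimated term is, up to sign, the integral of $h$ times $k+1$ independent factors. These have bounded means and noises of levels

$$\mathbf l(a_1,\infty),\ \mathbf l(a_2,c),\ \dots,\ \mathbf l(a_k,c),\ \mathbf l(\infty,b).$$

The term of a closed child has the same form with the same levels, because its appended pair has second entry at most $b$. This covers all terms, since roots are open.

Expand the product into means and noises, and apply Lemma 4 to each nonempty set $I$ of noise factors. The quantity $\sum_I|\mathbf l_i|-|\vee_I\mathbf l_i|$ does not change if $\mathbf l(a_1,\infty)$ is replaced by $\mathbf l(a_1,c)$. Indeed, in a coordinate where they differ, both are at least as large as all the other levels. After this replacement, relabel so that $a_1\ge\dots\ge a_k$. The first $k$ levels are then nested.

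If $I$ consists only of the last factor, the quantity is zero. Otherwise let $i^\circ$ be the smallest index in $I$. The quantity is then the sum of $|\mathbf l(a_i,c)|$ over the other indices $i\le k$ in $I$, plus $|\mathbf l(a_{i^\circ},b)|$ if $I$ contains the last factor. There are $|I|-1$ summands. By (B.1), the variance is at most

$$N^{-1+o(1)}\,2^{\{V(a_1,b)-\Lambda\}_++\sum_{i\ge2}\{V(a_i,a_1+b)-\Lambda\}_+}.\tag{B.3}$$

It remains to bound the exponents in (B.2) and (B.3). The function $V$ is nondecreasing, concave and homogeneous of degree one. It is Lipschitz in $a$ with constant $1/\bar\alpha$, and $V(a,b)\le\min\{a/\bar\alpha,(a+b)/\kappa\}$. For $k\ge1$,

$$kV(a,b)\le(k-1)V(a,a+b)+V(a,b)\le(ka+b)v_k.\tag{B.4}$$

Also, (1.1) gives $\rho v_k-k\le1-2\rho$ for every $k\ge0$.

**Lemma 5.** *(i) Under (A), $\rho=\rho_1:=\min\{1/2,2\kappa/(2\kappa+1)\}$. If $a_i\ge0$ and $b_i=\rho-a_1-\dots-a_i\ge0$, then*

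$$\sum_i\{V(a_i,b_i)-1\}_+\le1-2\rho .$$

*(ii) Under (B), if $a_1\ge\dots\ge a_k\ge0$, $b\ge0$ and $b+\sum_ia_i\le\rho$, then*

$$\{V(a_1,b)-1\}_++\sum_{i\ge2}\{V(a_i,a_1+b)-1\}_+\le1-2\rho .$$

*Proof.* (i) We first prove the inequality with $\rho_1$ in place of $\rho$. If $\kappa\ge1/2$, then $V(a_i,b_i)\le\rho_1/\kappa\le1$ and all terms vanish. Let $\kappa<1/2$, so that $\rho_1/\kappa-1=1-2\rho_1$. This bounds any single term.

Suppose that at least two terms are positive. Let $s$ be the sum of the $a_i$ over the positive terms other than the last. The last satisfies $1<V(a_i,b_i)\le(\rho_1-s)/\kappa$, so $s<\rho_1-\kappa$. Since $\bar\alpha\le\kappa$, the total is at most

$$\frac s{\bar\alpha}+\frac{\rho_1-s}\kappa-2\le\frac{\rho_1-\kappa}{\bar\alpha}-1\le\frac{\rho_1}\kappa-1 .$$

The last inequality is (A).

Now take all $a_i$ equal to $a$, with $ka+b=\rho_1$, and maximize over $(a,b)$. This gives $\rho_1v_k-k\le1-2\rho_1$ for every $k$, so $\rho_1\le\rho$. The terms $k=0,1$ of (1.1) give the reverse inequality.

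(ii) Discard the indices $i\ge2$ whose terms vanish. If none remain, the bound follows from $V(a_1,b)\le\rho v_1$. Otherwise let $k-1$ be their number, let $a\le a_1$ be their average, and put $c=a_1+b$. By concavity, their contribution is at most $(k-1)\{V(a,c)-1\}$.

If $V(a_1,b)\le1$, then (B.4) bounds the total by $\rho v_{k-1}-(k-1)$, as required. In the remaining case it suffices to prove

$$V(a_1,b)+(k-1)V(a,c)\le\rho v_k.\tag{B.5}$$

Put $\lambda_-=\min_j\beta_j/\alpha_j$. While $b<\lambda_-a_1$, we have $V(a_1,b)=b/\bar\beta$. Lowering $a_1$ and raising $b$, with $c$ fixed, then increases the left side of (B.5). We may thus assume that $a_1=a$ or $b\ge\lambda_-a_1$. In the first case, (B.5) follows from (B.4).

In the second case, put $a'=\{a_1+(k-1)a\}/k\le a_1$. By (B), $a'+b\ge(1+\lambda_-)a'\ge a'\max_j\beta_j/\alpha_j$. Hence $V(a',a'+b)=a'/\bar\alpha$. The left side of (B.5) is at most

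$$V(a',b)+\frac{a_1-a'+(k-1)a}{\bar\alpha}=V(a',b)+(k-1)V(a',a'+b)\le\rho v_k .\qquad∎$$

**Proof of Theorem 1.** Divide the arguments of $V$ in (B.2) or (B.3) by $\Lambda$, and recall that $L\le\rho\Lambda$. By Lemma 5, each term has variance at most $N^{-1+o(1)}2^{(1-2\rho)\Lambda}\le N^{-2\rho+o(1)}$. There are $N^{o(1)}$ terms, so their sum obeys the same bound.

Combine this with Lemma 3, Chebyshev's inequality and the bound for the histogram. For large $N$, the estimate from one group has error at most $N^{-\rho+\varepsilon/2}$ with probability at least $3/4$. Hoeffding's inequality for the independent groups proves (i).

A union bound extends (i) to all points of $\Theta_N\times\mathcal U_N$. By Assumptions 3 and 4, $J(\theta,h_u)$ is Lipschitz in $(\theta,u)$. With probability tending to one, uniformly over $\mathcal P$, the statistic in (3.1) is therefore within $N^{-\rho+\varepsilon/2}+C/N$ of $KS(P)$. This proves (ii) and (iii). ∎

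For Remark 3, discard the vanishing terms in the exponent of (B.2). This can only increase the remaining $b_i$. That exponent is then at most $\Lambda\max_k(\rho^-v_k^+-k)=\Lambda(1-2\rho^-)$, and the rest of the proof is unchanged.

## Appendix C. Proof of Theorem 2

**Step 1: the outcome model.** Let $Z$ have a density $f$ under which $T$ and $X$ are each uniform. Given $Z=z$, let $W$ have density $1+\nu(z)\tanh(\cdot)$ with respect to the standard normal law, where $|\nu|\le1/2$. Put $Y=g(T;\theta^\circ)+W-y_0$. Here $y_0=0$ for the average, and $y_0$ is the standard normal $\tau$-quantile for the quantile. Then

$$\mu_\theta(z)=F_0(\Gamma)+\nu(z)F_1(\Gamma),\qquad\Gamma=g(t;\theta)-g(t;\theta^\circ).$$

In both cases $F_0$ and $F_1$ are smooth, with $F_0(0)=0$, $F_0'<0$ and $F_1>0$. For $C_0$ large, the law belongs to $\mathcal P$ whenever $\|f-1\|_\alpha$ and $\|\nu\|_\beta$ are small. It belongs to $\mathcal P_0$ if, in addition, $\bar\nu(t)=\int\nu(t,x)\,dx$ vanishes identically.

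Fix a smooth $\gamma$ with $|\gamma|\le1$ outside the span of the components of $\nabla_\theta g(\cdot;\theta^\circ)$. Suppose that $\epsilon_N\to0$ is positive and that

$$\bar\nu_N/\epsilon_N\ \text{ is uniformly bounded and converges weakly in }L^2\text{ to }c_*\gamma,\quad c_*\ne0.\tag{C.1}$$

We claim that then $CM\ge c\,\epsilon_N$ for some $c>0$ and all large $N$. Write $\mathcal HF(u)=\int Fh_u$. By dominated convergence, $\mathcal H\bar\nu_N/\epsilon_N\to c_*\mathcal H\gamma$ in $L^2$.

Let $\theta_N$ attain the minimum defining $CM$. Since $CM=O(\epsilon_N)$, every limit point of $\theta_N$ satisfies $\mathcal HF_0(\Gamma)=0$. By Assumptions 4 and 5, $\theta_N\to\theta^\circ$. Therefore, in $L^2(du)$,

$$J(\theta_N,h_u)=F_0'(0)\,\mathcal H\nabla_\theta g(\cdot;\theta^\circ)^\top(\theta_N-\theta^\circ)+F_1(0)c_*\epsilon_N\mathcal H\gamma+o(\|\theta_N-\theta^\circ\|+\epsilon_N).$$

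The $p+1$ functions on the right are linearly independent by Assumption 4. This proves the claim.

If $\rho=1/2$, take $f=1$ and compare $\nu=0$ with $\nu=\epsilon_N\gamma$, where $d_N\ll\epsilon_N\ll N^{-1/2}$. The squared Hellinger distance between the samples is $O(N\epsilon_N^2)=o(1)$, and the theorem follows. From now on, $\rho<1/2$.

**Step 2: the two scales.** Let $k\ge1$ be the smallest minimizer in (1.1). Choose $a,b\ge0$ with $ka+b=\rho$ and

$$(k-1)V(a,a+b)+V(a,b)=\rho v_k=k+1-2\rho.\tag{C.2}$$

By (B.4) and the minimality of $k$, we have $(k-1)V(a,a+b)\le\rho v_{k-1}<k-2\rho$. Hence $V(a,b)>1$, and in particular $a,b>0$. Put

$$A=\eta_NN^{-a},\qquad B=\eta_NN^{-b},\qquad\epsilon_N=A^kB,$$

where $\eta_N\to0$ so slowly that $\epsilon_N/d_N\to\infty$.

Partition the cube in four stages.

1. Cut coordinate $j$ into $n_j=\lceil N^{\min(a/\alpha_j,b/\beta_j)}\rceil$ equal intervals. This gives $K\asymp N^{V(a,b)}$ *cells*, with $K\ge N$.
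2. Cut each cell into two rows along $t$ and four columns along $x_1$, giving eight *panels*. The *core* of a panel is the concentric box with half its side lengths.
3. Cut each core into $\lceil N^{\min(a/\alpha_j,(a+b)/\beta_j)}/n_j\rceil$ equal intervals along coordinate $j$. Each cell then contains $K'\asymp N^{V(a,a+b)-V(a,b)}$ *tiles*.
4. Cut each tile into $k$ equal *slots* along $x_1$.

Each panel carries a rescaled copy of a fixed smooth function $\chi$ with values in $[0,1]$. It equals one on the core and vanishes near the boundary of the panel.

Each slot carries a rescaled copy of a fixed $\varphi\in C_c^\infty((0,1)^{r+1})$ with $|\varphi|\le1$ and $\int\varphi^k>0$. If $k\ge2$, we also require $\int\varphi(t,x)\,dt=0$ for all $x$. A product of bumps has these properties if its factor in $t$ consists of a tall narrow positive bump and a low wide negative one.

**Step 3: the priors.** For $i=1,\dots,k$, let

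$$s_i^+=\cos(2\pi i/k),\qquad s_i^-=\cos\{(2i+1)\pi/k\}.$$

The sum $\sum_i\cos^j(\vartheta+2\pi i/k)$ does not depend on $\vartheta$ if $j<k$. For $j=k$ it is a constant plus $k2^{1-k}\cos k\vartheta$. Thus $s^+$ and $s^-$ have equal power sums of all orders below $k$, and different power sums of order $k$.

Let $\mathcal S$ be the set of six vectors in $\{\pm1\}^4$ with sum zero. Independently in each cell, draw $\sigma$ uniformly from $\mathcal S$, and choose $\sigma'$ as follows.

- Under the null prior, $\sigma'$ is uniform on the four elements of $\mathcal S$ orthogonal to $\sigma$.
- Under the alternative prior, $\sigma'=\sigma$.

Under both priors, $\sigma$ and $\sigma'$ are each uniform on $\mathcal S$. The panel in column $i$ receives the pair of signs $(\sigma_i,\sigma_i')$ in the first row and $(-\sigma_i,-\sigma_i')$ in the second.

In each tile of a panel with first sign $\pm$, assign the entries of $s^\pm$ to the slots by an independent uniform permutation. On a slot with entry $s$, put $f=1+As\varphi$. Put $f=1$ outside the cores. On a panel with second sign $\pm$, put $q=\pm B\gamma(t_C)\chi$, where $t_C$ is the dose at the centre of the cell. Finally, let $\nu=q/f$.

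Within each cell, $f-1$ integ, in $t$ for each $x$ and in $x$ for each $t$, to zero. For $k\ge2$, this follows from the choice of $\varphi$ and from $\sum_is_i^\pm=0$. For $k=1$, it follows from $s^\pm=\pm1$, the opposite rows, and $\sum_i\sigma_i=0$. Hence $T$ and $X$ are uniform, and every cell has probability $1/K$.

A sum of disjointly supported bumps of uniformly smooth shape, with height $H$ and widths $\ell_j$, has $\alpha$-norm $O(H\max_j\ell_j^{-\alpha_j})$. The same holds for $\beta$. Panels have widths at least a constant times $N^{-b/\beta_j}$. Slots have widths at least a constant times both $N^{-a/\alpha_j}$ and $N^{-(a+b)/\beta_j}$. It follows that $\|f-1\|_\alpha$ and $\|q\|_\beta$ are $O(\eta_N)$.

Since $q$ is constant on each slot, $\nu-q=q(1/f-1)$ is a sum of bumps of height $O(AB)$ on the slots. Thus $\|\nu\|_\beta=O(\eta_N)$, and both priors are supported on $\mathcal P$.

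**Step 4: the dose-response curves.** Fix $t$ and a cell containing that dose. The integral of $q(t,\cdot)$ over the cell is zero.

Let $G_\pm(t)$ be the integral in $x$ of $1/f-1$ over a panel with first sign $\pm$ in the row containing $t$. The slots of a tile are translates along $x_1$, so $G_\pm(t)$ does not depend on the permutations. Since $\sum_i\sigma_i'=0$, the contribution of the cell to $\bar\nu(t)$ is

$$\tfrac12B\gamma(t_C)\{G_+(t)-G_-(t)\}\,\sigma^\top\sigma' .$$

Under the null prior this is exactly zero for every $t$, so that prior is supported on $\mathcal P_0$.

Under the alternative prior, $\sigma^\top\sigma'=4$ and $\bar\nu$ is nonrandom. In the expansion $1/f-1=\sum_{j\ge1}(-As\varphi)^j$, all orders $j<k$ cancel from $G_+-G_-$. Hence $\bar\nu=O(\epsilon_N)$. The order $k$ does not cancel, and the cores occupy a fixed fraction of each cell. The average of $\bar\nu$ over the dose interval of a cell is therefore $\{c_*+O(A)\}\gamma(t_C)\epsilon_N$, with a constant $c_*\ne0$. These intervals shrink, so (C.1) holds. The alternative prior is thus supported on $\{CM\ge d_N\}$ for large $N$.

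**Step 5: the distance between the mixtures.** The cell labels of the observations have the same law under all parameter values. Given the labels, each mixture is a product over cells.

Consider a cell with $\ell$ observations. Take as reference measure the law under which the $Z_i$ are uniform on the cell and the $W_i$ are standard normal, all independently. The mixture densities are

$$\mathcal L=\mathbb E\prod_{i=1}^\ell\{f(Z_i)+q(Z_i)\tanh W_i\}=\sum_{I\cap I'=\emptyset}\mathbb E\Big[\prod_{i\in I}\{f(Z_i)-1\}\prod_{i\in I'}q(Z_i)\tanh W_i\Big],$$

where the expectation is over the null prior for $\mathcal L_0$ and over the alternative prior for $\mathcal L_1$. Two kinds of summand agree under the two priors.

- If $I'$ is empty, the summand depends on the prior only through the law of $\sigma$.
- Suppose that no tile contains $k$ of the points in $I$. Given the signs, the tiles are independent. Averaging over the permutation in a tile gives a symmetric polynomial of degree below $k$ in $s^\pm$. By Newton's identities, it has the same value at $s^+$ and $s^-$. The summand then depends on the prior only through the law of $\sigma'$.

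Every other summand is at most $A^kB$ in absolute value. Therefore $|\mathcal L_0-\mathcal L_1|\le2\cdot3^\ell\epsilon_N$. The difference vanishes unless $\ell\ge k+1$ and some $k$ points share a tile. The latter event has reference probability at most $\binom\ell k(K')^{1-k}$. Since $\mathcal L_0\ge2^{-\ell}$ for large $N$,

$$\int\big(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_1}\big)^2\le\int\frac{(\mathcal L_0-\mathcal L_1)^2}{\mathcal L_0}\le C\,18^\ell\binom\ell{k+1}\epsilon_N^2(K')^{1-k}.$$

The count $\ell$ is binomial with parameters $N$ and $1/K$, and $K\ge N$. Hence

$$\mathbb E\Big\{18^\ell\binom\ell{k+1}\Big\}=\binom N{k+1}\Big(\frac{18}K\Big)^{k+1}\Big(1+\frac{17}K\Big)^{N-k-1}\le C\Big(\frac NK\Big)^{k+1}.$$

Squared Hellinger distance is subadditive over products. Summing over the cells and using (C.2), the squared distance between the two mixtures is at most

$$C\epsilon_N^2N^{k+1}K^{-k}(K')^{1-k}\le C\eta_N^{2k+2}N^{k+1-2\rho-V(a,b)-(k-1)V(a,a+b)}=C\eta_N^{2k+2}\to0 .$$

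The average rejection probabilities of any test under the two priors therefore differ by $o(1)$. ∎

## References

Ai, C., O. Linton, K. Motegi and Z. Zhang (2021). A unified framework for efficient estimation of general treatment models. *Quantitative Economics* 12, 779–816.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bierens, H. J. and W. Ploberger (1997). Asymptotic theory of integrated conditional moment tests. *Econometrica* 65, 1129–1151.

Bonvini, M. and E. H. Kennedy (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

Constantin, P., W. E and E. S. Titi (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics* 165, 207–209.

Dũng, D., V. N. Temlyakov and T. Ullrich (2016). Hyperbolic cross approximation. arXiv:1601.03978.

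Gubinelli, M., P. Imkeller and N. Perkowski (2015). Paracontrolled distributions and singular PDEs. *Forum of Mathematics, Pi* 3, e6.

Holzmann, H. and A. Meister (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Huang, W., O. Linton and Z. Zhang (2021). A unified framework for specification tests of continuous treatment effect models. arXiv:2102.08063.

Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24, 485–507.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

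Robins, J. M., M. A. Hernán and B. Brumback (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology* 11, 550–560.

Robins, J. M., L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* 45, 1951–1987.

Robins, J. M., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J. M., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Stute, W. (1997). Nonparametric model checks for regression. *Annals of Statistics* 25, 613–641.

Zhang, Y., L. Liu and Z. Zhang (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
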